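# The Critical Delay for Global Stabilization with a Processor of Finite Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within two sampling periods, the longest input delay that a processor of finite speed can compensate globally. The plants are time-invariant, with $n$ measured states and held inputs. A baseline controller is given, and its undelayed sampled loop has a Lipschitz, exponentially decaying Lyapunov function. Controllers are deterministic and access the model by evaluating it at a finite rate. Let $L(\rho)$ bound the Lipschitz constant of the model on the ball of radius $\rho$, and let $\ell=\liminf_{\rho\to\infty}L(\rho)/\ln\ln\rho$. For sampling period $T$ and delay $\Delta\in\{2T,3T,\dots\}$, every positive evaluation rate suffices if $n\ell(\Delta+2T)<1$. In the worst case, no finite rate suffices if $n\ell\Delta>1$. For constant $L$ and long delays we also find the price of a low rate $R$. Up to polynomial factors in $\Delta$, the logarithm of the optimal worst-case overshoot is $e^{nL\Delta}/R$ until $R$ reaches $e^{L\Delta}$, after which it is $O(\Delta)$.

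## I. Introduction

Prediction has been the main tool against long input delays since the work of Smith [1]. An exact predictor compensates any delay in a forward complete nonlinear system that is globally stabilizable without delay [2], and the method extends to sampled measurements and held inputs [3].

Nonlinear predictors usually have to be computed numerically. Karafyllis [4] used successive approximations for globally Lipschitz systems. Karafyllis and Krstic [5] showed that Euler's method preserves global stabilization of forward complete systems when the undelayed loop is also locally exponentially stable. Their number of Euler steps grows with the state, and the steps take no time. Neural operators move the work offline and give semiglobal practical stability [6], [7].

Shi, O'Connell, and Chung [8] charged a fixed time for each evaluation of the model. A more accurate prediction then takes longer, which lengthens the horizon to be predicted. For Runge–Kutta predictors they obtained a feasible range of step sizes and convergence to a neighborhood determined by the integration error. Their analysis raises a question about all algorithms: once computation takes time, which delays can still be compensated globally, and how fast must the processor be?

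We show that the critical delay depends on the state dimension and on the growth of the Lipschitz constant, measured against $\ln\ln\rho$. Up to two sampling periods, it does not depend on the speed. A slow controller can let the state grow while it tabulates the model on a much larger ball, and catch the state there. The state needs a time of about $\ln\rho/L$ to reach radius $\rho$, and the table needs about $e^{nL\Delta}$ entries. The table is therefore ready first if $nL\Delta$ is below $\ln\ln\rho$. Most of our work goes into proving that no strategy does substantially better.

Several ingredients come from elsewhere. The controller combines zooming quantization [9], finite models of sampled dynamics [10], and the phase flow method [11]. Building a trap far ahead of a fugitive is familiar from the angel problem [12]. Hiding a perturbation between evaluation points is standard in information-based complexity [13], including for differential equations [14]. The closest impossibility theorems are those of Xie and Guo [15] and Xue and Guo [16], which bound the Lipschitz uncertainty that feedback can handle without a model. Here the controller may evaluate the exact model anywhere, remember every answer, and steer toward regions it has already explored.

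*Contribution & Organization:* Section II defines the plants and the cost of computation. Section III constructs a controller that works at any evaluation rate when $n\ell(\Delta+2T)<1$ (Theorem III.3). Section IV proves that no deterministic controller of finite rate works for the whole class when $n\ell\Delta>1$ (Theorem IV.3). It also bounds the optimal overshoot for globally Lipschitz plants from both sides (Theorem IV.4). Section V concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B(\rho)$ for the closed ball of radius $\rho$ about the origin. A lattice of *resolution* $r$ is a cubic lattice that comes within $r$ of every point. Positive constants $C$ and $c$ may change from line to line. They depend only on the dimensions, on $T$, on the constants in Assumption 2, and on $L$ when $L$ is constant.

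### B. Sampled Dynamics with Input Delay

Fix a sampling period $T>0$ and a delay $\Delta=dT$ with integer $d\ge2$. Let $t_i=iT$, $I_i=[t_i,t_{i+1}]$, and $x_i=x(t_i)$. The plant is

$$\dot x(t)=f\big(x(t),u_{i-d}\big),\qquad t\in[t_i,t_{i+1}),\tag{1}$$

where $x\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $u_i=0$ for $i<0$. Measured actuator states can be included in $x$.

**Assumption 1.** We have $f(0,0)=0$. For a given nondecreasing $L:[0,\infty)\to[1,\infty)$,

$$\|f(x,u)-f(y,v)\|\le L(\rho)\big(\|x-y\|+\|u-v\|\big)$$

whenever $x,y,u,v$ have norm at most $\rho$.

The growth of $L$ is measured by

$$\ell=\liminf_{\rho\to\infty}\frac{L(\rho)}{\ln\ln\rho}\in[0,\infty].\tag{2}$$

### C. Baseline Control for the Undelayed System

Let $F(x,u)$ be the state reached from $x$ after one period with constant input $u$.

**Assumption 2.** We are given a feedback $\kappa$, a function $V$ with $V(0)=0$, and constants $\sigma\in(0,1)$ and $c_1,c_2\ge1$. For all $x,y$, the state $F(x,\kappa(x))$ exists and

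$$\begin{gathered}\|x\|\le V(x),\qquad |V(x)-V(y)|\le c_1\|x-y\|,\\ V\big(F(x,\kappa(x))\big)\le\sigma V(x),\qquad \|\kappa(x)\|\le c_2L(\|x\|)\|x\|.\end{gathered}\tag{3}$$

For globally Lipschitz $f$ and $\kappa$ with $\kappa(0)=0$, this follows from global exponential stability of the undelayed sampled loop. One takes $V$ to be the sum of the norms of sufficiently many successive samples.

Let $\mathcal P$ be the class of plants that satisfy both assumptions with the given data.

### D. Controllers with a Finite Evaluation Rate

A *controller of rate $R$* is a deterministic rule that knows $T$, $\Delta$, and the data defining $\mathcal P$. It accesses $f$ by evaluating it at points of its choice:

- Before seeing $x_0$, it may make any finite number of *offline* evaluations.
- From time zero on, it makes *online* evaluations one at a time, each taking time $1/R$.
- The command $u_i$ is any function of $x_0,\dots,x_i$ and the evaluations completed by $t_i$.

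Evaluation points may be chosen adaptively, and memory is unlimited. The time $1/R$ corresponds to $C_f$ in [8].

A controller *stabilizes* $\mathcal P$ if for every $r>0$ there are $M,\alpha>0$ such that

$$\|x(t)\|+\|u_i\|\le Me^{-\alpha t}\|x_0\|,\qquad t\in I_i,\ i\ge0,\tag{4}$$

for all $f\in\mathcal P$ and $\|x_0\|\le r$. The same controller must serve for all $r$.

The definition charges nothing for arithmetic, which strengthens the impossibility results. For the controller of Section III we count all *operations*: evaluations of $f$, $\kappa$, or $L$, real arithmetic and elementary functions, rounding, comparisons, and memory accesses.

## III. Delay Compensation at Any Evaluation Rate

We first tabulate the one-period map. We then build a predictive controller from such tables and choose its initial scale. Table I summarizes the results of the paper.

**Table I. Summary of results under Assumptions 1 and 2**

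| Condition | Conclusion | Theorem |
|---|---|---|
| $n\ell(\Delta+2T)<1$ | Every rate $R>0$ suffices | III.3 |
| $n\ell\Delta>1$ | No finite rate suffices in the worst case | IV.3 |
| $L$ constant, $\Delta$ large, $R\le c\Delta^{-3}e^{L\Delta}$ | Optimal worst-case log-overshoot is $e^{nL\Delta}/R$, up to powers of $\Delta$ | IV.4 |
| $L$ constant, $R\ge C\Delta e^{L\Delta}$ | Log-overshoot $O(\Delta)$ is achievable | IV.4 |

### A. Tabulation of the One-period Map

Integrating separately from every lattice point would be too expensive. Following [11], we repeatedly double the time step of an entire table.

**Lemma III.1.** Let $\Lambda\ge1$, $0<h\le1/2$, $\|u\|\le r$, and $L(20re^{\Lambda T})\le\Lambda$. With at most

$$C\big(\Lambda\ln(\Lambda/h)\big)^{n+1}h^{-n}$$

operations one can build a table from which a value $\hat F(x,u)$ is read in $C$ operations, with

$$\|\hat F(x,u)-F(x,u)\|\le hre^{\Lambda T},\qquad x\in\mathcal B(r).\tag{5}$$

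The states at which $f$ is evaluated do not depend on $u$.

*Proof.* Divide the period into $\lceil\Lambda T\rceil$ substeps of equal length $b\le1/\Lambda$. For substep $l=0,1,\dots$, put $r_l=4re^{\Lambda bl}$. Solutions starting in $\mathcal B(r_l)$ stay in $\mathcal B(4r_l)$ for time $b$.

Multiply $f(\cdot,u)$ by a $1/r_l$-Lipschitz cutoff that equals one on $\mathcal B(4r_l)$ and zero outside $\mathcal B(5r_l)$. The resulting field $g$ is $7\Lambda$-Lipschitz and bounded by $6\Lambda r_l$. Write its time-$s$ flow as $x+G_s(x)$. For $s\le b$, the map $G_s$ is $C\Lambda s$-Lipschitz and vanishes outside $\mathcal B(5r_l)$. It satisfies

$$G_{2s}(x)=G_s(x)+G_s\big(x+G_s(x)\big).$$

Fix an integer $J\ge1$, and let $\pi$ round to a lattice of resolution $2^{-J}r_l$. At lattice points $z$, start from $\hat G_s(z)=sg(z)$ for $s=2^{-J}b$, and apply $J$ times the rule

$$\hat G_{2s}(z)=\hat G_s(z)+\hat G_s\big(\pi(z+\hat G_s(z))\big).$$

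Only the $C2^{nJ}$ entries in $\mathcal B(5r_l)$ need to be stored. The largest error $e_s$ on the lattice is initially at most $C\Lambda^2r_ls^2$, and

$$\frac{e_{2s}}{2s}\le(1+C\Lambda s)\frac{e_s}{s}+C\Lambda2^{-J}r_l.$$

The product of the factors $1+C\Lambda s$ is bounded, because the values of $\Lambda s$ sum to at most one. Hence $x+\hat G_b(\pi x)$ approximates the substep on $\mathcal B(r_l)$ within $CJ2^{-J}r_l$.

Now round $x\in\mathcal B(r)$ to a lattice of resolution $2^{-J}r$ and compose the approximate substeps. Each exact substep expands distances by at most $e^{\Lambda b}$. The error after $l$ substeps is therefore at most $C(l+1)J2^{-J}re^{\Lambda bl}$.

Choose the least $J$ that makes this at most $hre^{\Lambda bl}$ for all $l\le\lceil\Lambda T\rceil$. The exact state has norm at most $2re^{\Lambda bl}$, so by induction the computed state lies in $\mathcal B(r_l)$. Storing the composed values gives (5). The cost is $C\Lambda J2^{nJ}$, with $J\le C\ln(\Lambda/h)$ and $2^J\le C\Lambda J/h$. ∎

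### B. Predictive Control from Tables Built in Advance

For a parameter $\Lambda\ge1$, define

$$\mu=\frac{1+\sigma}{2},\quad \delta=\frac{(1-\sigma)e^{-\Lambda T}}{4c_1},\quad B=2+4c_2\Lambda,\quad h=\frac{(1-e^{-T})\delta e^{-\Lambda\Delta}}{2B}.$$

With a sufficiently large constant $C$, let

$$N=C\Lambda^{3n+2}\Delta^{n+1}e^{n\Lambda(\Delta+2T)},\qquad P=\Big\lceil\frac{N}{RT}\Big\rceil+d+1.\tag{6}$$

*Stage* $s\ge0$ consists of the samples $sP\le i<(s+1)P$. If $x_0=0$, all commands are zero. Otherwise, for $s\ge1$ set

$$\rho_s=\mu^{s-1}c_1e^{\Lambda(P+d)T}\|x_0\|.$$

Let $\mathcal G_s$ be the part in $\mathcal B(2\rho_s)$ of a lattice of resolution $\delta\rho_s/2$, and let $\mathcal G_0=\emptyset$. Put

$$U_s=\{0\}\cup\kappa(\mathcal G_s)\cup\kappa(\mathcal G_{s-1}).$$

Table $s$ contains $\kappa$ on $\mathcal G_s$. For every $u\in U_s$, it also contains the table of Lemma III.1 with $r=B\rho_s$. Since $|\mathcal G_s|\le Ce^{n\Lambda T}$ and $h^{-1}\le C\Lambda e^{\Lambda(\Delta+T)}$, it takes at most $N/2$ operations to build.

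The controller builds table $s+1$ during stage $s$, at $R$ operations per unit time. In stage zero it commands $u_i=0$. In stage $s\ge1$ it uses table $s$ to compute

$$\hat x_i=x_i,\qquad \hat x_{j+1}=\hat F(\hat x_j,u_{j-d})\quad(i\le j<i+d),\qquad u_i=\kappa(y_i),\tag{7}$$

where $y_i$ is $\hat x_{i+d}$ rounded to the lattice of $\mathcal G_s$. Commands are stored by their lattice indices, so (7) takes $Cd$ operations.

**Theorem III.2.** Let $M(\Lambda)=20Bc_1e^{\Lambda(P+d+1)T}$. If $f\in\mathcal P$ and

$$L\big(M(\Lambda)\|x_0\|\big)\le\Lambda,\tag{8}$$

then controller (7) satisfies (4) with $M=M(\Lambda)$ and $\alpha=\ln(1/\mu)/(PT)$. Moreover,

$$\ln M(\Lambda)\le\Lambda N/R+C\Lambda\Delta.\tag{9}$$

*Proof.* Since $\mu\ge1/2$, inputs in $U_s$ have norm at most $4c_2\Lambda\rho_s$. Thus (8) gives the hypotheses of Lemma III.1 at every stage. It also makes $F(\cdot,u)$ an $e^{\Lambda T}$-Lipschitz map on $\mathcal B(B\rho_s)$ for $u\in U_s$.

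We claim that at every sample $i$ of stage $s\ge1$,

$$V(x_j)\le\rho_s\quad(i\le j\le i+d),\qquad u_{i-d},\dots,u_{i-1}\in U_s.\tag{10}$$

The plant receives zero input until $t_{P+d}$, so $\|x(t)\|\le e^{\Lambda t}\|x_0\|$ up to that time. This proves (10) for $i=P$.

Suppose (10) holds at $i$. By (5) and induction along the prediction, every $\hat x_j$ lies in $\mathcal B(2\rho_s)$ and

$$\|\hat x_j-x_j\|\le hB\rho_s\sum_{l=1}^{d}e^{\Lambda Tl}\le\frac{\delta\rho_s}{2}.$$

Hence $\|y_i-x_{i+d}\|\le\delta\rho_s$ and $y_i\in\mathcal G_s$. Using (3),

$$\begin{aligned}V(x_{i+d+1})&\le V\big(F(y_i,\kappa(y_i))\big)+c_1e^{\Lambda T}\delta\rho_s\\&\le\sigma\rho_s+c_1(\sigma+e^{\Lambda T})\delta\rho_s\le\mu\rho_s=\rho_{s+1}.\end{aligned}$$

This propagates (10) within the stage. Since $P\ge d+1$, it also gives (10) at the start of the next stage.

During stage $s\ge1$ we therefore have $\|x(t)\|+\|u_i\|\le2B\rho_se^{\Lambda T}$, while $e^{-\alpha t}\ge\mu^{s+1}$. Together with $\|x(t)\|\le\rho_1$ in stage zero, this gives (4). Inequality (9) follows from (6). ∎

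### C. Global Stabilization below the Critical Delay

**Theorem III.3.** Under Assumptions 1 and 2, suppose

$$n\ell(\Delta+2T)<1.$$

Then for every $R>0$, a controller of rate $R$ stabilizes $\mathcal P$. It uses no offline evaluations. Its total workload is $Cd$ operations per sample plus $R$ operations per unit time, whatever the initial state.

*Proof.* Choose $\ell'>\ell$ with $n\ell'(\Delta+2T)<1$. There are arbitrarily large $r$ with $L(r)\le\ell'\ln\ln r$. For these $r$ and $\Lambda=\lceil\ell'\ln\ln r\rceil$, equations (6) and (9) give

$$\ln M(\Lambda)\le(\ln r)^{n\ell'(\Delta+2T)+o(1)}=o(\ln r).$$

For any $x_0$, we thus have $M(\Lambda)\|x_0\|\le r$ once $r$ is large enough. Then (8) holds.

After measuring $x_0$, the controller tests $\Lambda=1,2,\dots$ and runs (7) with the first value that satisfies (8). The tests take $C\Lambda\le N/2$ operations. They fit into stage zero, where the command is zero for every $\Lambda$.

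Since $L$ is nondecreasing, only finitely many values of $\Lambda$ are selected on a bounded set of initial states. Theorem III.2 then gives (4) uniformly on that set. ∎

**Remark 1.** Globally Lipschitz plants have $\ell=0$, so every delay is covered. Taking $\Lambda=L$ makes $M$ and $\alpha$ independent of $x_0$. The state converges to zero even if one evaluation of $f$ takes longer than the whole delay.

**Remark 2.** If $f$ is affine in $u$, then $m+1$ evaluations at a state determine $f$ there for all inputs. When only evaluations of $f$ are charged, this removes a factor $e^{n\Lambda T}$ from $N$. The condition becomes $n\ell(\Delta+T)<1$.

## IV. Limits of Delay Compensation

We fix a controller and build a plant against it. At each step we add a small bump where the state is about to pass and where the controller has no information. The direction of the bump is chosen so that, within one delay, the state enters unexplored territory at a larger scale.

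### A. A Family of Test Plants

Let $m=n$ and

$$\eta=\frac1{20\sqrt n},\qquad \varepsilon=\frac{\eta}{8(\Delta+T+1)},\qquad \theta=\frac{1-e^{-T/2}}{2d}.$$

Consider

$$f(x,u)=a(\|x\|)x+\varphi(x)+u,\tag{11}$$

with one of two choices of $a$ and an accompanying constant $\beta$.

- **(A)** For constant $L$, take $a=L-\varepsilon$ and $\beta=0$.
- **(B)** For $0<\ell'<\ell$, take $a(\rho)=\frac12+\ell'\ln\big(1+\zeta\ln(1+\rho^2)\big)$ and $\beta=2\ell'$.

In (B), choose $\zeta\in(0,1]$ so small that $2\ell'\zeta\le\varepsilon$ and $a+2\varepsilon\le L$. The latter holds for large $\rho$ uniformly in $\zeta\le1$, and on the remaining interval $a\to1/2$ as $\zeta\to0$.

In both cases $a\ge1/2$ and $0\le\rho a'(\rho)\le\varepsilon$. For all large $w$,

$$a(w^2)\le a(w)+\beta,\qquad \int_0^1a(\|x+sy\|)\,ds\ge a(w)-\beta\quad\text{if }\|y\|\ge\sqrt w.\tag{12}$$

Indeed, in (B) we have $a(w^2)\le a(w)+\ell'\ln2$ and $a(w^{1/4})\ge a(w)-\ell'\ln4$. At most a fraction $2w^{-1/4}$ of the segment lies in $\mathcal B(w^{1/4})$.

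Call $\varphi\in C^\infty$ *admissible* if

$$\|D\varphi\|\le\varepsilon,\qquad \|\varphi(x)\|\le H(\|x\|),\qquad H(\rho):=\frac{\rho\,e^{-(a(\rho)+\varepsilon)T}}{4T}.\tag{13}$$

The function $H$ is increasing because $\varepsilon T<1$. For admissible $\varphi$, plant (11) is smooth, forward complete, and satisfies Assumption 1.

One baseline serves all these plants. Consider $\dot r=a(|r|)r-k$ with $r(0)=\rho>0$. We have $r(T)=\rho$ for $k=a(\rho)\rho$, and $r(T)\le0$ for $k=(a(\rho)+1/T)\rho$. Choose $k(\rho)$ between these values so that $r(T)=0$. Set $\kappa(x)=-k(\|x\|)x/\|x\|$ and $\kappa(0)=0$.

For $\varphi=0$, this input moves a state of norm $\rho$ monotonically to zero in one period. For admissible $\varphi$, Grönwall's inequality on $\mathcal B(2\rho)$ bounds the deviation from that motion by

$$Te^{(a(2\rho)+\varepsilon)T}H(2\rho)=\rho/2.$$

Assumption 2 therefore holds with

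$$V(x)=\|x\|,\qquad \sigma=\tfrac12,\qquad c_1=1,\qquad c_2=1+1/T.\tag{14}$$

The state Jacobian of (11) is $aI+A$ with $\|A\|\le2\varepsilon$. Any linear system with matrix $\bar a(t)I+A(t)$, where $\bar a$ is scalar and $\|A\|\le2\varepsilon$, has transition matrix

$$e^{\int_s^t\bar a}(I+\Psi),\qquad \|\Psi\|\le e^{2\varepsilon|t-s|}-1\le\eta\quad\text{for }|t-s|\le\Delta+T.\tag{15}$$

Within one period, the velocity of (11) solves such a system. Hence

$$\dot x(t)=e^{\int_s^ta(\|x\|)}\big(\dot x(s)+z\big),\qquad \|z\|\le\eta\|\dot x(s)\|,\qquad s,t\in I_i,\tag{16}$$

with one-sided derivatives at the endpoints. Each period thus traces a nearly straight arc.

### B. Exposed Periods

Fix a controller of rate $R$. For a closed-loop run, let $Z_i$ consist of $x([0,t_i])$ and the state arguments of all evaluations completed by $t_i$.

Changing $\varphi$ outside $Z_i$ leaves the run unchanged up to $t_i$, including the command $u_i$. The plant then receives the same input up to $t_{i+d+1}$.

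For a scale $w\ge1$ and an integer $k\ge0$, define

$$\Gamma(w)=a(w)+\beta+1+\frac2T,\qquad E(w)=e^{\Gamma(w)T},\qquad K(k,w)=\frac{4\big(R\Delta k+2E(w)\big)}{\theta}.$$

Choose $w_0\ge1$ so large that the state arguments of the offline evaluations for $\varphi=0$ lie in $\mathcal B(w_0)$. We also require (12) and

$$3K(k,w)\le w,\qquad e^{a(w)\Delta}\le\sqrt w\tag{17}$$

for all $k\ge0$ and $w\ge4^kw_0$. This is possible because $k\le\log_4w$ and $e^{a(w)}$ grows at most as a power of $\ln w$. All perturbations below vanish on $\mathcal B(w_0)$, so they produce the same offline evaluations.

Call $I_i$ *$w$-exposed* if the set of $t\in I_i$ satisfying

$$\operatorname{dist}(x(t),Z_i)\ge w,\qquad \|x(t)\|\ge2E(w)w,\qquad \|\dot x(t)\|\ge\Gamma(w)w\tag{18}$$

has measure at least $\theta/(4\Gamma(w))$.

**Lemma IV.1.** Let $w\ge4^kw_0$, $i\le kd$, and $\rho=K(k,w)w$. Suppose $\|x\|\le\rho$ on $[0,t_{i+1}]$, and the running maximum of $\|x\|$ increases by at least $\theta\rho$ during $I_i$. Then $I_i$ is $w$-exposed.

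*Proof.* Write $\Gamma=\Gamma(w)$ and $E=E(w)$. By (12) and (17), $\|f(x,0)\|\le(a(w)+\beta+\varepsilon)\rho$ on $\mathcal B(\rho)$. The held input equals $(x_{i+1}-x_i)/T$ minus the average of $f(x,0)$ over $I_i$. Therefore $\|\dot x\|\le2\Gamma\rho$ on $I_i$.

Every radius between the old and the new maximum is attained during $I_i$. Discard the following radii:

- those within $w$ of the old maximum;
- those below $2Ew$;
- those within $w$ of the norm of one of the at most $R\Delta k$ states evaluated online by $t_i$;
- those attained in $I_i$ at a speed below $\Gamma w$.

The last set has measure at most $\Gamma Tw\le Ew$. In total we discard at most $(4E+2R\Delta k)w=\theta\rho/2$.

Whenever $\|x(t)\|$ is a remaining radius, (18) holds. The remaining radii have measure at least $\theta\rho/2$, and $\|x(t)\|$ is $2\Gamma\rho$-Lipschitz. The corresponding times have measure at least $\theta/(4\Gamma)$. ∎

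### C. From One Exposed Period to the Next

We construct admissible $\varphi_k$, indices $i_k\le kd$, and scales $w_k\ge4^kw_0$. With $K_k=K(k,w_k)$, the run for $\varphi_k$ will satisfy:

- **(P1)** $I_{i_k}$ is $w_k$-exposed.
- **(P2)** $\|x\|\le K_kw_k$ on $[0,t_{i_k+1}]$.
- **(P3)** The support of $\varphi_k$ lies within $w_k/4$ of $x([0,t_{i_k}])$.

Start with $\varphi_0=0$ and $i_0=0$. Fix $x_0$ so that $\|x(T)\|=K_0w_0$. The input on $I_0$ is zero, so $\|x_0\|\le e^{-T/2}\|x(T)\|$, and Lemma IV.1 gives (P1). Properties (P2) and (P3) are immediate.

For any set and any $w>0$, mollification gives a smooth function $\psi:\mathbb R^n\to[0,1]$ that equals one within $w/8$ of the set and vanishes beyond $3w/8$. It satisfies $\|\nabla\psi\|\le C_n/w$, where $C_n\ge1$ depends only on $n$. Define

$$p(w)=\left\lfloor\frac{\varepsilon\theta\,e^{(a(w)-\beta)\Delta}}{5\cdot10^4\,nC_nT\,\Gamma(w)^3}\right\rfloor,\qquad C_*=4n+10.\tag{19}$$

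**Lemma IV.2.** Suppose the construction has reached step $k$, and

$$C_*K(k+1,4w_k)\le p(w_k)^n,\qquad C_*\big(R\Delta+E(w_k)+d\ln K_k\big)\le p(w_k).\tag{20}$$

Then it extends to step $k+1$, with $i_k<i_{k+1}\le i_k+d$ and $w_{k+1}\ge4w_k$. The increment $\varphi_{k+1}-\varphi_k$ vanishes on $Z_{i_k}\cup\mathcal B(w_k)$.

*Proof.* Put $i=i_k$, $j=i+d$, $w=w_k$, and $w'=4w$. Let $\Gamma,E,p$ denote values at $w$, and $\Gamma',E'$ values at $w'$. Since $\rho a'(\rho)\le\varepsilon$, we have $\Gamma'\le2\Gamma$ and $E'\le2E$. Let $x$ be the run for $\varphi_k$.

*Step 1: A family of bumps.* Divide $I_i$ into at most $2\Gamma T$ windows of length at most $1/\Gamma$. One window contains a set $S$ of times satisfying (18), of measure at least

$$\tau=\frac{\theta}{8\Gamma^2T}.$$

Take $\psi$ as above for the set $x(S)$, and put $\gamma=\varepsilon/C_n$. Consider the $p^n$ perturbations

$$\varphi^\xi=\varphi_k+\gamma w\psi\,\xi,\qquad \xi\in\frac1{p\sqrt n}\{0,\dots,p-1\}^n.$$

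By (18) and (P3), the support of $\psi$ is disjoint from $Z_i$, from $\mathcal B(Ew)$, and from the support of $\varphi_k$. Also, (12) and (17) give $H(Ew)\ge w/(4T)\ge\gamma w$. Every $\varphi^\xi$ is therefore admissible. Its run $x^\xi$ agrees with $x$ up to $t_i$ and has the same input up to $t_{j+1}$.

If $t\in S$ and $t_i\le s\le t-1/\Gamma$, projecting (16) onto $\dot x(t)$ gives

$$\|x(t)-x(s)\|\ge(1-\eta)(1-e^{-1})\frac{\|\dot x(t)\|}{\Gamma}>\frac w2.$$

So the bump does not act earlier than $1/\Gamma$ before the chosen window. The field for $\varphi_k$ is $\Gamma$-Lipschitz on $\mathcal B(w^2)$, and Grönwall's inequality yields

$$\|x^\xi-x\|\le\frac{\gamma we^2}{\Gamma}\le\frac w8\ \text{ on }S,\qquad \|x^\xi-x\|\le Ew\ \text{ on }I_i.\tag{21}$$

By (P2) and (17), both runs remain in $\mathcal B(w^2)$ during $I_i$, as this estimate requires.

It follows that $\psi(x^\xi)=1$ on $S$, and that the support of $\psi$ lies within $w/2$ of $x^\xi(S)$. Hence (P3) holds at step $k+1$ for any choice of $\xi$, $i_{k+1}>i$, and $w_{k+1}\ge w'$.

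*Step 2: The runs separate in known directions.* For $\xi\ne\xi'$, let $y=x^\xi-x^{\xi'}$ and $\omega=(\xi-\xi')/\|\xi-\xi'\|$. On $[t_i,t_{j+1}]$,

$$\dot y=(\bar aI+A)y+b\,\omega,\qquad b=\gamma w\,\psi(x^{\xi'})\|\xi-\xi'\|\ge0.$$

Here $\|A\|\le2\varepsilon$, and $\bar a\ge1/2$ is the mean of $a$ on the segment joining the two states. Let $\dot Y=\bar aY+b$, with $Y=0$ up to $t_i$. Variation of constants and (15) give $\|y-Y\omega\|\le\eta Y$. Consequently,

$$\|\dot y-\dot Y\omega\|\le\eta\bar aY+2\varepsilon(1+\eta)Y\le2\eta\dot Y.\tag{22}$$

By Step 1, (19), and (17),

$$Y(t_{i+1})\ge\frac{\gamma w\tau}{p\sqrt n}\ge6250\sqrt n\,\Gamma w\,e^{-(a(w)-\beta)\Delta}\ge2\sqrt w.$$

Since $Y$ is nondecreasing, $\|y\|\ge\sqrt w$ on $[t_{i+1},t_{j+1}]$. By (12), $\bar a\ge a(w)-\beta$ there. On the interval $[t_{j+1}-2/\Gamma',t_{j+1}]\subset I_j$, we obtain

$$\dot Y\ge Y/2\ge3125e^{-2}\sqrt n\,\Gamma w\ge50\sqrt n\,\Gamma'w'.$$

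Let $\mathcal J=[t_{j+1}-1/\Gamma',t_{j+1}]$. For $t\in\mathcal J$ and $0\le s\le t_j$, integrating (22) gives

$$\|y(t)-y(s)-W\omega\|\le2\eta W,\qquad W:=Y(t)-Y(s)\ge50\sqrt n\,w'.\tag{23}$$

Taking $s=0$ in (23), and using (22) for the velocity, we also have

$$\|y(t)\|\ge45w',\qquad \|\dot y(t)\|\ge45\Gamma'w',\qquad t\in\mathcal J.\tag{24}$$

*Step 3: Some run makes a large excursion.* Suppose that for some $\xi$,

$$\rho:=\max_{[0,t_{j+1}]}\|x^\xi\|>K(k+1,w')w'.$$

Take $\varphi_{k+1}=\varphi^\xi$, and define $w_{k+1}>w'$ by $K(k+1,w_{k+1})w_{k+1}=\rho$. By (21), the running maximum at $t_{i+1}$ is at most $2K_kw\le\rho/2$. One of $I_{i+1},\dots,I_j$ raises it by at least $\rho/(2d)\ge\theta\rho$. Take its index as $i_{k+1}$. Then (P2) holds, and Lemma IV.1 gives (P1).

For $n=1$ this case always occurs. By (24), one of the $p$ states has norm at least $45(p-1)w'/2$, which exceeds $K(k+1,w')w'$ by (20).

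*Step 4: No run makes a large excursion.* Now $n\ge2$. Set $i_{k+1}=j$ and $w_{k+1}=w'$, so that (P2) holds for every $\xi$. It remains to find $\xi$ for which $I_j$ is $w'$-exposed.

Let $q=R\Delta+1$. For fixed $t\in\mathcal J$, call $\xi$ *blocked* in each of the following cases.

(a) *$\|x^\xi(t)\|<2E'w'$.* By (24) and a volume comparison, there are at most $(E'+1)^n$ such $\xi$. For all others, $x^\xi(t)$ is at least $w'$ away from $\mathcal B(w)$, which contains the states evaluated offline.

(b) *$x^\xi(t)$ is within $w'$ of a state evaluated online by $t_i$.* These states are common to all runs. By (24), each blocks at most one $\xi$, for a total of at most $R\Delta k$.

(c) *The speed of $x^\xi$ at the left end of $\mathcal J$ is below $10q\Gamma'w'$.* A volume comparison for the velocities in (24) gives at most $(q+1)^n$ such $\xi$.

(d) *$x^\xi(t)$ is within $w'$ of an arc $x^\xi(I_l)$, $l<j$, that is not contained in $\mathcal B(w)$.*

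To count (d), we first bound the number of relevant periods. Let $k'=k-\lceil\log_4K_k\rceil$. If $k'\ge0$, all runs agree up to $t_{i_{k'}}$ with the run for $\varphi_{k'}$. By (P2), their norm up to that time is at most $K_{k'}w_{k'}\le w$. If $k'<0$, then $j\le d\lceil\log_4K_k\rceil$. In either case at most $2d\ln K_k$ periods are relevant.

Next we show that each such period $I_l$ blocks at most $np$ values of $\xi$. Let $\nu(\xi)$ index a coordinate of largest magnitude of the initial velocity of $x^\xi$ in $I_l$. By (16), every chord $z$ of that arc satisfies

$$|z_{\nu(\xi)}|\ge\frac{\|z\|}{2\sqrt n}.\tag{25}$$

If more than $np$ values were blocked, two of them would have $\nu(\xi)=\nu(\xi')=\nu$ and $\xi_\nu=\xi'_\nu$. For this pair, $\omega_\nu=0$. Choose $s,s'\in I_l$ with

$$\|x^\xi(t)-x^\xi(s)\|\le w',\qquad \|x^{\xi'}(t)-x^{\xi'}(s')\|\le w'.$$

The chord $z=x^{\xi'}(s)-x^{\xi'}(s')$ is then within $2w'$ of $y(t)-y(s)$. By (23),

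$$\|z-W\omega\|\le2\eta W+2w'\le0.14\,W/\sqrt n.$$

Thus $|z_\nu|\le0.14\,W/\sqrt n$ and $\|z\|\ge0.86\,W$, contradicting (25).

By (20) and $n\ge2$, the number of blocked values at any $t\in\mathcal J$ is at most

$$(E'+1)^n+R\Delta k+(q+1)^n+2npd\ln K_k\le\frac{2n+5}{C_*}\,p^n=\frac{p^n}{2}.$$

Here we used $E'+1\le3E$ and $q+1\le R\Delta+E$. Averaging over $t$, some $\xi$ is unblocked on a subset of $\mathcal J$ of measure at least $1/(2\Gamma')$.

Finally, the run for this $\xi$ completes at most $q$ evaluations in $(t_i,t_j]$. Since (c) fails, (16) shows that a fixed directional component of its velocity is at least $8q\Gamma'w'$ throughout $\mathcal J$. It therefore spends at most $1/(4q\Gamma')$ of that interval within $w'$ of each newly evaluated state.

Removing these times leaves measure at least $1/(4\Gamma')$, on which (18) holds for $Z_j$ and $w'$. Take $\varphi_{k+1}=\varphi^\xi$. ∎

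### D. Instability beyond the Critical Delay

**Theorem IV.3.** Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing, let $\Delta=dT$ with $d\ge2$, and suppose

$$n\ell\Delta>1.$$

There is a baseline, with $m=n$ and constants (14), for which the following holds. For every $R<\infty$ and every controller of rate $R$, some smooth, forward complete plant in $\mathcal P$ has an unbounded closed-loop trajectory.

*Proof.* Use family (B) with $\ell'<\ell$ and $n\ell'\Delta>1$. As $w\to\infty$, uniformly for $k\le\log_4w$,

$$\begin{gathered}p(w)=(\ln w)^{\ell'\Delta-o(1)},\qquad E(w)=O\big((\ln w)^{\ell'T}\big),\\ K(k+1,4w)=O\big(\ln w+(\ln w)^{\ell'T}\big).\end{gathered}$$

Since $n\ell'\Delta>1$ and $\Delta>T$, both inequalities in (20) hold at every step if $w_0$ is large enough. The construction therefore continues forever.

The increments $\varphi_{k+1}-\varphi_k$ vanish on $\mathcal B(w_k)$, and $w_k\to\infty$. Hence the sequence is eventually constant on every ball, and its limit $\varphi$ is admissible.

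The sets $Z_{i_k}$ are nested, and later increments vanish on them. So the run for $\varphi$ agrees with the run for $\varphi_{k+1}$ up to $t_{i_{k+1}}$. By (18) and (21), its norm exceeds $w_k$ at some time in $I_{i_k}$. This holds for every $k$. ∎

**Remark 3.** The exact predictor $u_i=\kappa(x_{i+d})$ stabilizes every test plant, so the failure is caused by the limit on evaluations. The plants also satisfy the hypotheses of [5], with feedback $u=-(a(\|x\|)+1)x$. Each derivative of $\varphi$ of positive order is bounded, since the order-$r$ derivatives of a bump are $O(w_k^{1-r})$. Smoothness of this kind does not allow a higher-order integrator to avoid the failure.

**Remark 4.** As an example, take $n=2$, $L(\rho)=\ln\ln(e^e+\rho)$, and $T=0.01$. Every positive rate suffices for $\Delta\le0.47$, and no finite rate suffices in the worst case for $\Delta\ge0.51$. If $\ell=\infty$, Theorem IV.3 applies to every $d\ge2$.

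### E. Effects of Processor Speed on Overshoot

For constant $L$, a low rate preserves stability but has a cost in the transient. Define the *overshoot* $\Omega$ of a controller as the supremum of $\|x(t)\|/\|x_0\|$ over $f\in\mathcal P$, $x_0\ne0$, and $t\ge0$.

**Theorem IV.4.** Let Assumptions 1 and 2 hold with constant $L$.

1. For every $R>0$, a stabilizing controller of rate $R$ achieves
$$\ln\Omega\le C\Big(\Delta+\Delta^{n+1}\frac{e^{nL\Delta}}{R}\Big).$$
2. If $R\ge C\Delta e^{L\Delta}$, a stabilizing controller of rate $R$ achieves $\ln\Omega\le C\Delta$.
3. For all sufficiently large $\Delta$, there is a baseline with $m=n$ and constants (14) such that every controller of rate $R\le c\Delta^{-3}e^{L\Delta}$ has
$$\ln\Omega\ge c\Big(\Delta+\Delta^{-2n-2}\frac{e^{nL\Delta}}{R}\Big).$$

*Proof.* Part 1 is Theorem III.2 with $\Lambda=L$.

For part 2, replace the tabulated prediction in (7) by the Euler predictor of [5]. Run it during $I_{i-1}$, starting from $x_{i-1}$, over a horizon of $d+1$ periods. Take $P=d+2$, so that the induction for (10) also covers $x_{i-1}$ and $u_{i-d-1}$.

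For a step $b$ dividing $T$, the prediction error is at most $Cb\rho_se^{L\Delta}$. It is below $\delta\rho_s/2$ for a suitable $b$ of order $e^{-L\Delta}$, which requires at most $C\Delta e^{L\Delta}$ evaluations per period. The proof of Theorem III.2 then gives (4) with $\ln M\le C\Delta$.

For part 3, use family (A). The quantities $\Gamma$ and $E$ are bounded independently of $\Delta$, while $\varepsilon$ and $\theta$ have order $1/\Delta$. For large $\Delta$,

$$c\Delta^{-2}e^{L\Delta}\le p\le Ce^{L\Delta},\qquad K(k,w)\le C\Delta(R\Delta k+1).$$

The first inequality in (20) therefore holds as long as

$$k+1\le k_*:=c\,\Delta^{-2n-2}e^{nL\Delta}/R.$$

In that range, $\ln K_k\le n\ln p\le C\Delta$. The second inequality in (20) then follows from the bound on $R$.

Thus the construction reaches step $\lfloor k_*\rfloor$. By (P1), the corresponding run reaches norm $4^{\lfloor k_*\rfloor}w_0$, whereas $\|x_0\|\le K_0w_0\le C\Delta w_0$. Hence

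$$\ln\Omega\ge k_*-C\ln\Delta.$$

The plant with $\varphi=0$ receives no input on $[0,\Delta]$, so also $\ln\Omega\ge L\Delta-1$. Averaging the two bounds completes the proof. ∎

**Remark 5.** Let $R=e^{r\Delta}$, and let $\Omega_*$ be the infimal overshoot for the baseline of part 3. Then

$$\lim_{\Delta\to\infty}\frac{\ln\ln\Omega_*}{\Delta}=\begin{cases}nL-r,&0\le r<L,\\ 0,&r>L.\end{cases}$$

For $n\ge2$ this exponent jumps at $r=L$. Below that speed, waiting for a full table attains the optimal exponent, and no mixture of online integration and stored evaluations improves it.

## V. Conclusion

We located the limit of global delay compensation at a finite evaluation rate. For the sampled, time-invariant plants of Section II, the worst-case critical delay is $1/(n\ell)$ to within two sampling periods, at every rate. For globally Lipschitz plants any positive rate gives exponential stability, but the optimal worst-case overshoot is doubly exponential in the delay at any fixed rate.

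The range $n\ell\Delta\le1\le n\ell(\Delta+2T)$ is not settled in general. The positive results use exact measurements, an exact model, unit-cost real arithmetic, and memory that may grow with the initial state. The negative results concern deterministic controllers with held inputs that access the model through evaluations. They leave open what randomization or a known symbolic structure can gain.
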